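# The Smallest Recoverable Jump in the Spatially Varying Coefficient Model with Registration Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group studies in neuroimaging look for sharp edges in an effect image, but each subject's copy of an edge is displaced by registration error and overlaid with smooth individual variation. We determine how small a jump can be located under these conditions from $n=N^a$ images, $0<a\le1$, with $N$ voxels each, in dimension $d=2$ or $3$. Suppose the smooth components have Hölder exponent $s\in[1,2]$ and the registration errors have any fixed size. Then the threshold is $N^{-\rho(a)+o(1)}$, where
$$\rho(a)=\sup_{k=2,3,\dots}\frac{(k+a)(s-1/k)}{k\{2s+(d+1)/2\}-1}.$$
Above the threshold, an explicit statistic of order $k$ recovers the template jump surface without aligning any image. Below it, no procedure can locate the surface or even detect it. The exponent has infinitely many phase transitions, and it does not improve at all until the number of subjects reaches a critical power of $N$. We also find the threshold for small registration errors, and with it the accuracy at which they become harmless.

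*Key Words:* Compound Poisson field; Jumping surface model; Minimax lower bound; Moment matching; Phase transition; Registration error.

## 1 Introduction

This paper determines how small a jump in an effect image can be recovered from a group of imperfectly registered images. We start from the spatially varying coefficient model (SVCM) of Zhu, Fan and Kong (2014). In that model an image is the sum of a linear predictor with piecewise smooth coefficients, a smooth subject-specific field and voxelwise noise. Those authors assume exact registration. With $n$ subjects and $N$ voxels, they show that adaptive smoothing of the least squares images respects jumps of sufficiently larger order than $\sqrt{\log N/n}$. They close by asking for a treatment that includes registration error.

Such a treatment meets two obstacles. The first is that averaging over subjects destroys the edge, because the edge lies in a different place in every image. The second is that a weak edge cannot be found, and hence cannot be aligned, in any single image. The smooth individual fields can moreover imitate it.

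Work on edges has mostly concerned one image or exactly aligned images. Propagation-separation methods (Polzehl and Spokoiny, 2000; Li et al., 2011; Becker and Mathé, 2013) preserve edges that are present in the mean. Korostelev and Tsybakov (1993) give minimax rates for a jump surface of fixed contrast. Arias-Castro et al. (2008) and Ofir et al. (2020) study faint paths and edges in one noisy field.

Work on misalignment has mostly excluded rich individual variation. Bigot and Gadat (2010) estimate a template under shifts of known law. In multi-reference alignment and multi-target detection, moments replace alignment at high noise levels (Bandeira, Niles-Weed and Rigollet, 2020; Little et al., 2026), but the transformations are finite-dimensional and the observations share one signal. When individual variation has rank above one, warps are in general not identifiable (Chakraborty and Panaretos, 2021). We know of no earlier threshold for a jump surface when the warps and the individual fields are both nonparametric.

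Our contributions are the following.

- We find the exact exponent of the smallest recoverable jump under registration errors of fixed size. It has infinitely many linear pieces, each attained by a statistic of a different order.
- We give an explicit estimator of the template surface. It needs no knowledge of the laws of the warps, the individual fields or the noise.
- We construct smooth random fields that imitate a randomly displaced edge simultaneously over all scales and up to any fixed order of moments. This gives the matching lower bound.
- We find the exponent for small registration errors, including exact registration.

Several ingredients are borrowed. Filters whose width is the square of their length come from curvelets and shearlets (Candès and Donoho, 2004; Kutyniok and Labate, 2009). Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); Kania et al. (2025) use it for composite nulls. Our use of moment tensors follows Bandeira, Niles-Weed and Rigollet (2020). Our overlap bound adapts local nondeterminism (Berman, 1973).

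Section 2 gives the model, the estimator and the theorems. Section 3 works out an example, and Section 4 discusses what remains open. The conditions are listed in Section 5 and the proofs are in Section 6.

## 2 Spatially Varying Coefficient Model with Registration Errors

### 2.1 Model Setup

Let $\mathcal D=[0,1]^d$ with $d\in\{2,3\}$, and put
$$q=d-1,\qquad c=(d+1)/2 .$$
Write points of $\mathcal D$ as $(u,v)$ with $u\in[0,1]^q$. Divide $\mathcal D$ into $N=m^d$ cubic voxels $V$. For subjects $i=1,\dots,n$ we observe a covariate vector $x_i\in\mathbb R^p$ and
$$y_i(V)=\frac1{|V|}\int_V\{x_i^T\beta\circ\phi_i+\eta_i\}+\epsilon_i(V).\tag{1}$$
Here $\phi_i$ is an unobserved random diffeomorphism, the registration error. The field $\eta_i$ is smooth individual variation, and $\epsilon_i$ is noise.

We regard $\mathcal D$ as a patch that contains one piece of a jump surface of the first coefficient. With $1_f(u,v)=1\{v\le f(u)\}$,
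$$\beta=g+(\kappa 1_f,0,\dots,0)^T.\tag{2}$$
The functions $g$ and $\eta_i$ are in $C^s$ for some $1\le s\le2$, while $f$ and $\phi_i$ are in $C^2$. In subject $i$ the jump lies on the graph of a function $F_i$, defined by $1_f\circ\phi_i=1_{F_i}$. The template is centred so that $EF_i=f$. No point is moved by $\phi_i$ by more than $\tau$, and $n=\lceil N^a\rceil$ with $0<a\le1$.

Let $\mathcal P(\kappa_N,\tau)$ be the class of laws satisfying conditions (C1)–(C6) of Section 5 with $|\kappa|\ge\kappa_N$. Let $\mathcal P_0(\tau)$ be the class with $\kappa=0$.

### 2.2 Three-stage Estimation Procedure

The procedure has an order $k\ge2$, a width $h$ that is a multiple of $1/m$, and a length $L$ slightly smaller than $\sqrt h$.

**Stage (I): replication.** Group the voxels into blocks of $k$ consecutive voxels along the first axis, discarding any that are left over. For $l=1,\dots,k$, let $y_i^{(l)}$ be the step function that takes, on each block, the value of $y_i$ at its $l$-th voxel. These $k$ images have independent noise.

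**Stage (II): directional filtering.** Fix a smooth even probability density $\chi_1$ that is positive exactly on $(-1,1)$ and has $\hat\chi_1\ge0$. The self-convolution of an even bump will do. Put $\chi=\chi_1^{\otimes q}$ and $\Psi(z)=2\chi_1(z)-\chi_1(z-1)-\chi_1(z+1)$. For a slope $b\in\mathbb R^q$, define
$$\mathcal Ty(u,v,b)=\iint\chi(w)\Psi'(z)\,y(u+Lw,\ v+Lb\cdot w+hz)\,dw\,dz .$$
To estimate $f(u_0)$, take a cube $W\subset[N^{-\delta'},1-N^{-\delta'}]^q$ of side $N^{-\delta'}$ within distance $O(N^{-\delta'})$ of $u_0$, where $\delta'>0$ is small. For $\omega=0,1$, compute
$$S_\omega(y)=\frac1{|W|}\int_W\int v^\omega\prod_{l=1}^k\mathcal Ty^{(l)}(u,v,b)\,d\mu(v,b)\,du .$$
Here $d\mu=(L/h)^q\,dv\,db$ on $[1/8,7/8]\times[-M-1,M+1]^q$, and $M$ is the constant of Section 5.

**Stage (III): pooling.** Let $\Phi(z,b)=\int\chi(w)\Psi(z+b\cdot w)\,dw$ and $\Gamma_k=\iint\Phi^k\,dz\,db$. Put
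$$\bar S_\omega=\frac{\sum_i x_{i1}^kS_\omega(y_i)}{\Gamma_kh\sum_ix_{i1}^{2k}},\qquad \hat f(u_0)=\bar S_1/\bar S_0,$$
with $\hat f$ truncated to $[0,1]$. Declare a jump when $|\bar S_0|>\kappa_N^k/2$.

For small registration errors we use a variant. It treats the least squares image $\hat\beta_1$ as a single subject with covariate 1.

### 2.3 Theoretical Results

We call $\rho$ the *sensitivity exponent* if the following two statements hold with $\kappa_N=N^{-\rho'}$.

(i) For every $\rho'\in(0,\rho)$ there are an estimator and a $\delta>0$ with
$$\sup_{\mathcal P(\kappa_N,\tau)}E\int_{[0,1]^q}|\hat f-f|=O(N^{-\delta}).$$
There is also a test of $\mathcal P_0(\tau)$ against $\mathcal P(\kappa_N,\tau)$ whose maximal error probabilities tend to zero.

(ii) For every $\rho'>\rho$, the maximal risk of every estimator is at least $1/20$ for large $N$. The two maximal error probabilities of every test sum to at least $1-o(1)$.

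For integers $k\ge2$, define
$$\gamma_k=\frac{k+a}{k(2s+c)-1},\qquad \rho_k=\Big(s-\frac1k\Big)\gamma_k,\qquad a_k=\frac{s+c}{(2s+c)\big(s-\frac1k-\frac1{k+1}\big)+\frac1{k(k+1)}} .$$
The numbers $a_k$ decrease strictly to $a_\infty=(s+c)/\{s(2s+c)\}<1$. Set $a_1=\infty$.

**Theorem 1.** *Under (C1)–(C6), for every fixed $\tau>0$, the sensitivity exponent is*
$$\rho(a)=\sup_{k\ge2}\rho_k=\begin{cases}s/(2s+c),& a\le a_\infty,\\ \rho_k,& a_k<a\le a_{k-1}.\end{cases}\tag{3}$$
*It is attained by the procedure of Section 2.2.*

**Remark 1.** The formula balances two requirements. An edge occupies a fraction $h$ of the volume, so it contributes $\kappa^kh$ to the statistic of order $k$, whereas a smooth field can contribute $h^{ks}$. We therefore need $\kappa\gg h^{s-1/k}$. To overcome the noise we also need $nh(N\kappa^2h^c)^k\gg1$. A higher order discriminates better against smooth fields but needs more data. The two requirements meet at $h=N^{-\gamma_k}$. The lower bound shows that no statistic of any kind does better.

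**Remark 2.** For $a\le a_\infty$ the exponent does not depend on $a$. In this range, adding subjects does not lower the threshold by any power of $N$. Beyond it, the optimal order descends through all the integers as $a$ grows.

**Remark 3.** The first moment does not appear in (3). By (8) below, for any $\rho'>0$ and $A>0$, the class contains laws with $E\{y_i(V)\mid x_i\}=O(N^{-A})$ at every voxel. The function that voxelwise least squares estimates then carries essentially no trace of the jump.

We next let the registration error shrink. Put $t_*=(1+a/2)/(2s+c)$.

**Theorem 2.** *Under (C1)–(C6), let $\tau=N^{-t}$ with $t_*\le t\le\infty$. The sensitivity exponent is*
$$s\min\Big\{t,\ \frac{1+a}{2s+c},\ \frac1d\Big\}.$$
*It is attained by the least squares variant of the procedure.*

**Remark 4.** The three terms are the limits set by registration, noise and voxel size. Suppose $t_*<1/d$, which always holds if $d=2$ or $s>5/4$. Since the classes grow with $\tau$, registration error then leaves the exponent unchanged if and only if
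$$\tau\le N^{o(1)}\max\{(nN)^{-1/(2s+c)},N^{-1/d}\}.$$

## 3 A Worked Example

Take volumes ($d=3$) with twice differentiable smooth components ($s=2$). Under exact registration the exponent is $(1+a)/3$, and it remains so while $\tau\le(nN)^{-1/6}$. Under registration errors of fixed size, Theorem 1 gives the following.

| Range of $a$ | Optimal order | $\rho(a)$ |
|---|---|---|
| $(24/43,\ 1]$ | 2 | $3(2+a)/22$ |
| $(48/103,\ 24/43]$ | 3 | $5(3+a)/51$ |
| $(80/187,\ 48/103]$ | 4 | $7(4+a)/92$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $(0,\ 1/3]$ | $k\to\infty$ | $1/3$ |

The critical number of subjects is thus $N^{1/3}$, the number of voxels along one side of the image. At $n=N$, misregistration raises the threshold from $N^{-2/3}$ to $N^{-9/22}$.

## 4 Discussion

Registration error changes both the limit of edge recovery and the kind of statistic that attains it. When the error is small, one should average over subjects and then filter. When it has fixed size, one should filter, take products and then average. Odd orders are needed as well as even ones.

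The results have limits. They identify exponents and leave factors $N^{o(1)}$ undetermined. They concern one graph surface with a constant jump, and the tuning uses $s$ and $\kappa_N$. The range $0<t<t_*$ between the two theorems is open.

The lower bound of Theorem 1 uses fields $\eta_i=x_{i1}\eta_i^0$ with $\eta_i^0$ independent of $x_i$. When $\beta_1$ is the intercept, $\eta_i$ is therefore independent of $x_i$, as in the original SVCM. For another coefficient, $\eta_i^0$ is a random slope. We do not know whether excluding random slopes lowers the threshold in that case.

## 5 Technical Conditions

Write $\|g\|_{C^s}$ for the sum of $\|g\|_\infty$, $\|\nabla g\|_\infty$ and the $(s-1)$-Hölder seminorm of $\nabla g$. Thus $C^1$ means Lipschitz and $C^2$ means Lipschitz gradient. Norms of vector functions are maxima over components. Fix $M\ge10$.

**(C1)** The subjects are independent and identically distributed. We have $d\in\{2,3\}$, $1\le s\le2$, $n=\lceil N^a\rceil$ and $0<a\le1$.

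**(C2)** The law of $x_i$ is fixed, $\|x_i\|_\infty\le1$, and $Ex_ix_i^T$ is nonsingular.

**(C3)** In (2), $g$ and $f$ are defined on $[-1,2]^d$ and $[-1,2]^q$. Each of $\|g\|_{C^s}$, $\|f\|_{C^2}$ and $|\kappa|$ is at most $M$.

**(C4)** The map $\phi_i$ is independent of $x_i$ and is a diffeomorphism of $\mathcal D$ onto a subset of $[-1,2]^d$. It satisfies $\|\phi_i\|_{C^2}\le M$ and $\|\phi_i-\mathrm{id}\|_\infty\le\tau$. Moreover $1_f\circ\phi_i=1_{F_i}$, where $1/4\le F_i\le3/4$, $\|F_i\|_{C^2}\le M$ and $EF_i=f$.

**(C5)** $E(\eta_i\mid x_i)=0$ and $E\{\exp(\|\eta_i\|_{C^s}/M)\mid x_i\}\le2$.

**(C6)** The $\epsilon_i(V)$ are independent of one another and of all other variables. They have mean zero and variances at most one.

**Remark 5.** The upper bounds allow $\eta_i$ to depend on $\phi_i$, and they allow heteroscedastic non-Gaussian noise. The lower bounds use standard normal noise and volume-preserving warps independent of $\eta_i$. In Theorem 1 the law of these warps does not depend on $N$ and may be known.

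## 6 Proofs

Constants $C$ do not depend on $N$ or on the law within the class, and $N$ is taken large. A quantity is *polynomially small* if it is $O(N^{-\delta})$ for some $\delta>0$.

### 6.1 The exponents

**Lemma 1.** *The second equality in (3) holds. For every $\rho'<\rho(a)$ there is a $k$ with $\rho_k>\rho'$ and $\gamma_k<1/d$.*

*Proof.* Put $z=1/k$ and $z'=1/(k+1)$, so that $\gamma_k=(1+az)/(2s+c-z)$. Direct calculation gives
$$\rho_k-\rho_{k+1}=\frac{z-z'}{2s+c-z'}\{a(s-z')-\gamma_k(s+c)\},$$
and the term in braces has the sign of $a-a_k$. Together with $\rho_k\to s/(2s+c)$, this proves the second equality in (3).

If $a\le a_\infty$, take $k$ large and use $\gamma_k\to1/(2s+c)<1/d$. Otherwise take $k$ with $a_k<a\le a_{k-1}$, and suppose that $\gamma_k\ge1/d$. Since $a\le1$, we obtain $d(s-z')>s+c$ and $(d+1)z\ge2s+c-d$. For $d=2$ these imply $3z>5/2$. For $d=3$ they imply $4z>1+3z'$. Neither is possible for $k\ge2$. ∎

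### 6.2 The upper bounds

Write $\|\cdot\|_j$ for the $L^j(\mu)$ norm in $(v,b)$ at a fixed $u$. Let $\mathcal T_0$ be the filter with $\chi_1'$ in place of $\Psi'$.

**Lemma 2.** *(a) For $j\ge2$, both $\mathcal T$ and $\mathcal T_0$ satisfy*
$$\|\mathcal Ty\|_j^j\le C\|y\|_\infty^{j-2}\int\chi(w)^2\int y(u+Lw,v)^2\,dv\,dw .$$
*(b) We have $\iint(1+|b|)\Phi^2\,dz\,db<\infty$ and $0<\Gamma_k<\infty$.*

*Proof.* (a) The Fourier transform of $\mathcal Ty$ in $v$ is
$$\widehat{\Psi'}(-h\xi)\int\chi(w)\,\hat y(u+Lw,\xi)\,e^{i\xi Lb\cdot w}\,dw .$$
Plancherel's identity in $b$ produces the factor $(2\pi)^q|L\xi|^{-q}$. After multiplying by $(L/h)^q$, we are left with $|\widehat{\Psi'}(-h\xi)|^2/|h\xi|^q$. This is bounded because $\widehat{\Psi'}(0)=0$ and $q\le2$. That proves the case $j=2$, and $|\mathcal Ty|\le C\|y\|_\infty$ gives the rest. The same argument applies to $\chi_1'$.

(b) The transform of $\Phi(\cdot,b)$ is $\hat\Psi(\xi)\hat\chi(\xi b)$, where $\hat\Psi(\xi)=2(1-\cos\xi)\hat\chi_1(\xi)=O(\xi^2)$. The weighted integral is therefore at most $C\int\hat\Psi^2(|\xi|^{-q}+|\xi|^{-q-1})\,d\xi<\infty$. Since $\Phi$ is bounded, $\Gamma_k$ is finite.

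For each $b$ the transform is even, nonnegative and analytic in $\xi$, and it is positive almost everywhere. Its $k$-fold convolution at zero is thus positive, and so is $\int\Phi(z,b)^k\,dz$. ∎

**Lemma 3.** *Let $y$ be the voxel averages of $x\kappa1_F+\kappa\varrho+g_0$ plus independent centred errors with variances at most $\varsigma^2$. Here $|x|\le1$, $F$ satisfies the bounds in (C4), and $\|g_0\|_{C^s}\le A$ with $A\ge1$. The function $\varrho$ is bounded by $C$ and vanishes unless $|v-F(u)|\le C\tau'$. All of these are nonrandom.*

*Put $\sigma^2=\varsigma^2/(NhL^q)$ and $\bar\kappa=\max(|\kappa|,\kappa_N)$. Suppose that, for some $\delta>4\delta'$ and $n_*\ge1$,*
$$\max\Big\{\frac{h^{s-1/k}}{\kappa_N},\ \frac{L^2}h,\ \frac hL,\ \frac{m^{-1}+\tau'}h\Big\}\le N^{-\delta},\qquad \Big(\frac\sigma{\kappa_N}\Big)^{2k}\le n_*h.\tag{4}$$
*Then*
$$\Big|\frac{ES_\omega}{\Gamma_kh}-\frac{(x\kappa)^k}{|W|}\int_WF^\omega\Big|\le CA^k\bar\kappa^kN^{-\delta/k},\qquad \operatorname{Var}\Big(\frac{S_\omega}h\Big)\le CA^{2k}\bar\kappa^{2k}n_*N^{-\delta/2}.$$

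*Proof.* By (4), $L\le N^{-2\delta}$, so all filters are supported on the retained voxels. Write $\mathcal Ty^{(l)}=\bar y_l+e_l$, the sum of its mean and its noise. When applying Lemma 2, we set functions to zero outside the region that the filters use.

*The mean.* At a fixed $u$, the filter maps the indicator of the region below the tangent plane of $F$ to
$$\Phi_u(v,b)=\Phi\big(\{F(u)-v\}/h,\ L\{\nabla F(u)-b\}/h\big).$$
Lemma 2(b) gives $\|\Phi_u\|_j^j\le Ch$.

On each vertical line used by the filter, the discretized version of $x\kappa1_F+\kappa\varrho$ differs from $x\kappa$ times that indicator by at most $C|\kappa|$. The difference is confined to an interval of length $C(L^2+m^{-1}+\tau')\le CN^{-\delta}h$.

For the smooth part, use $\mathcal T=-\mathcal T_0\Delta_h^2$, where $\Delta_h^2$ is the centred vertical second difference. This difference commutes with discretization, and $|\Delta_h^2g_0|\le CAh^s$. Lemma 2(a) now gives
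$$\|\bar y_l-x\kappa\Phi_u\|_j\le CAh^s+C|\kappa|(N^{-\delta}h)^{1/j},\qquad j\ge2.\tag{5}$$
The $e_l$ are independent and centred, so $E\prod_l\mathcal Ty^{(l)}=\prod_l\bar y_l$. By Hölder's inequality, (4) and (5),
$$\Big\|\prod_l\bar y_l-(x\kappa\Phi_u)^k\Big\|_1\le CA^k\bar\kappa^khN^{-\delta/k}.$$
The function $\Phi_u$ vanishes unless $|v-F(u)|\le CL$. Its second argument ranges over a set containing $[-L/h,L/h]^q$. By Lemma 2(b),
$$\int v^\omega\Phi_u^k\,d\mu=h\{\Gamma_kF(u)^\omega+O(L+h/L)\}.$$
This proves the first bound.

*The variance.* The noise $\epsilon^{(l)}$ of $y^{(l)}$ satisfies $\operatorname{Var}\langle\psi,\epsilon^{(l)}\rangle\le k\varsigma^2N^{-1}\|\psi\|_{L^2}^2$ for every $\psi$. Hence $Ee_l^2\le C\sigma^2$. By Lemma 2(a), $\mathcal T$ is bounded from $L^2$ to $L^2(du\,d\mu)$. Duality then gives
$$\operatorname{Var}\Big(\iint Ze_l\,d\mu\,du\Big)\le C\varsigma^2N^{-1}\|Z\|^2_{L^2(du\,d\mu)}$$
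for every function $Z$.

Expand $\prod_l(\bar y_l+e_l)$, and consider a term with $r\ge1$ noise factors. Let $Z$ be $|W|^{-1}v^\omega1_W$ times its $k-r$ mean factors. Conditioning on all but one noise factor bounds the variance of this term by
$$C\varsigma^2N^{-1}\sigma^{2(r-1)}\|Z\|^2=ChL^q\sigma^{2r}\|Z\|^2\le ChL^q\bar\kappa^{2r}(n_*h)^{r/k}\|Z\|^2 .$$
If $r=k$, then $\|Z\|^2\le C|W|^{-1}(L/h)^q$.

If $r<k$, put $j=2(k-r)$. By (4) and (5), $\|\bar y_l\|_j^j\le CA^j\bar\kappa^j(h+h^{j/k})$. Hence $\|Z\|^2\le C|W|^{-1}A^{2k}\bar\kappa^{2(k-r)}h^{1-r/k}$.

In both cases the variance is at most
$$CA^{2k}\bar\kappa^{2k}h^2n_*|W|^{-1}\{(L^2/h)^q+L^q\}.$$
Since $|W|^{-1}\le N^{\delta/2}$, the second bound follows. ∎

*Proof of statement (i) in Theorem 1.* Choose $k$ by Lemma 1. Take $h\asymp N^{-\gamma_k}$ and $L=h^{1/2}N^{-\delta}$. Then
$$h^{s-1/k}/\kappa_N\asymp N^{\rho'-\rho_k},\qquad nh(N\kappa_N^2hL^q)^k\asymp N^{k\{2(\rho_k-\rho')-q\delta\}}.$$
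For small $\delta$, (4) therefore holds with $\varsigma=1$, $\tau'=0$ and $n_*=n$.

Apply Lemma 3 to each subject conditionally on $(x_i,\phi_i,\eta_i)$, with $g_0=x_i^Tg\circ\phi_i+\eta_i$. By (C3)–(C5), all moments of the corresponding $A$ are bounded. With probability $1-O(1/n)$, $n^{-1}\sum_i x_{i1}^{2k}$ is bounded away from zero. On that event,
$$\bar S_\omega=\kappa^k\,\frac{\sum_ix_{i1}^{2k}|W|^{-1}\int_WF_i^\omega}{\sum_ix_{i1}^{2k}}+\bar\kappa^kR_\omega,$$
where the expectation of $|R_\omega|$ over the event is polynomially small.

The ratio equals one for $\omega=0$. For $\omega=1$ it is within $O(n^{-1/2}+N^{-\delta'})$ of $f(u_0)$ in mean, because $F_i$ is independent of $x_i$ and $EF_i=f$. Markov's inequality and the boundedness of $\hat f$ give the risk bound. The same display with $\omega=0$ gives the claim about the test. ∎

*Proof of statement (i) in Theorem 2.* Write $\hat\beta_1=\sum_i w_iy_i$, where $\sum_i w_ix_i=(1,0,\dots,0)^T$. With probability $1-O(1/n)$ we have $\sum_i w_i^2\le C/n$, and hence $\sum_i|w_i|\le C$.

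Conditionally on everything but the noise, $\hat\beta_1$ has the form required in Lemma 3, with $x=1$, $F=f$, $\varsigma^2=C/n$ and
$$\varrho=\sum_iw_ix_{i1}(1_{F_i}-1_f),\qquad g_0=\sum_iw_i(x_i^Tg\circ\phi_i+\eta_i).$$
We may take $\tau'=\tau$, since $|F_i-f|\le C\tau$. The moments of $\|g_0\|_{C^s}$ are bounded by Minkowski's inequality.

Choose $\gamma$ with $\rho'/s<\gamma<\min\{t,(1+a)/(2s+c),1/d\}$. Take $h\asymp N^{-\gamma}$ and $L=h^{1/2}N^{-\delta}$. For small $\delta$, the ratio $\sigma/\kappa_N$ is polynomially small. Hence (4) holds with $n_*=1$ for large $k$ and small $\delta$. Conclude as before. ∎

### 6.3 Preparations for the lower bounds

Take standard normal noise and $\beta_2=\dots=\beta_p=0$. All our constructions have the form $y_i=x_{i1}\Theta_i+\epsilon_i$, with $\Theta_i$ independent of $x_i$. Such data can be generated as $x_{i1}(\Theta_i+\epsilon_i)+(1-x_{i1}^2)^{1/2}\epsilon_i'$, with fresh noise $\epsilon_i'$. We may therefore assume that $x_{i1}=1$.

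For $\iota=0,1$ we construct a law, or a mixture of laws, in $\mathcal P(\kappa_N,\tau)$ whose surface is within $0.01$ of $f_\iota=0.4+0.2\iota$. We show that both sample distributions approach one and the same member of $\mathcal P_0(\tau)$ in total variation. This implies statement (ii).

**The template.** Let $\rho$ be the claimed exponent, and fix $\rho''\in(\rho,\rho')$. Put
$$\kappa=N^{-\rho'},\qquad H=N^{-\rho''/s},\qquad\varepsilon=\kappa H^{-s},$$
so that $\varepsilon$ is polynomially small.

Let $\varphi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,R$. The integer $R$ will be large. With $\varphi_\lambda=\lambda^{-1}\varphi(\cdot/\lambda)$ and $1_-=1_{(-\infty,0]}$, set
$$\theta=1_--1_-*\varphi_H .$$
This function is bounded and supported in $[-H,H]$, and its moments of order below $R$ vanish. Since $\|\kappa1_-*\varphi_H\|_{C^s}\le C\varepsilon$, the coefficient
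$$\beta_1(u,v)=\kappa\,\theta(v-f(u))\tag{6}$$
has the form (2) whenever $\|f\|_{C^2}\le1$. Also,
$$\theta=\sum_{\lambda=H,H/2,\dots}\vartheta(\cdot/\lambda),\qquad\vartheta=1_-*(\varphi_{1/2}-\varphi),\tag{7}$$
where $\vartheta$ is smooth, is supported in $[-1,1]$ and has integral zero.

Suppose a random variable $Z$ has a density whose $R$-th derivative is bounded by $C\ell^{-R-1}$. Taylor's formula then gives
$$\sup_v|E\theta(v-Z)|\le C(H/\ell)^{R+1}.\tag{8}$$

**A rough random surface.** Let $\zeta$, the $\zeta_{l,i}$ and the components of $b$ be independent with density $\chi_1$. Put $U=c_0\zeta+G$, where
$$G(u)=c_0\Big\{b\cdot u+\sum_{l\ge0}\frac{4^{-l}}{(l+1)^2}\sum_{i\in\mathbb Z^q}\zeta_{l,i}\,\chi(2^lu-i)\Big\}.$$
Then $EU=0$. Choose the constant $c_0>0$ so that $\|U\|_{C^2}\le0.01$ surely. For Theorem 1, require also $\|U\|_\infty\le\tau$. Primes will denote independent copies.

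**Lemma 4.** *(a) For every real $y$, every $j\ge1$ and every $\lambda\le1/2$,*
$$E\big|\{u\in[0,1]^q:|G(u)-G'(u)-y|\le\lambda\}\big|^j\le j!\,\{C\lambda^{q/2}\log^3(1/\lambda)\}^j,$$
*with $C$ independent of $j$ and $y$.*

*(b) Let $\Upsilon$ be smooth and compactly supported with integral zero, and let $O_\lambda=\int_{[0,1]^q}\Upsilon\{(U-U')/\lambda\}\,du$. For every $j\ge2$ and $\delta>0$,*
$$(E|O_\lambda|^j)^{1/j}\le C_{j,\delta}\,\lambda^{q/2+1/j-\delta}.$$

*Proof.* (a) Consider distinct points $u_1,\dots,u_j$. Let $r_i$ be the sup-norm distance from $u_i$ to the earlier points, with $r_1=1$.

At the level $l$ with $r_i/4<2^{-l}\le r_i/2$, some bump in $G$ is bounded below at $u_i$ and vanishes at all earlier points. Condition on every coefficient except that bump's. The constraint at $u_i$ then has probability at most $\min\{1,C\lambda r_i^{-2}\log^2(e/r_i)\}$, and the earlier constraints are already determined.

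By induction, the probability of all $j$ constraints is at most the product of these bounds. The integral of the $i$-th bound over $u_i$ is at most $iC\lambda^{q/2}\log^3(1/\lambda)$, because $q\le2$. Integrating in the order $u_j,\dots,u_1$ proves (a).

(b) Write $U-U'=z+b\cdot u+V(u)$, after rescaling $b$. The pair $(z,b)$ has a bounded density and is independent of $V$. Plancherel's identity, first in $z$ and then in $b$, gives
$$EO_\lambda^2\le C\int\lambda^2|\hat\Upsilon(\lambda\xi)|^2|\xi|^{-q}\,d\xi\le C\lambda^{q+1}.$$
By (a), every higher $L^r$ norm of $O_\lambda$ is at most $C_r\lambda^{q/2}\log^3(1/\lambda)$. Interpolate between $L^2$ and $L^r$ with $r$ large. ∎

**Moment tensors.** For a finite signed measure $\Lambda$ on a bounded subset of $L^2(\mathcal D)$, put $T_j(\Lambda)=\int\Theta^{\otimes j}\,d\Lambda(\Theta)$. Let $\mathcal N=N(0,I_N)$. In convolutions with $\mathcal N$, a function stands for its vector of voxel averages.

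Let $\mathcal L_\Lambda$ be the density of $\Lambda*\mathcal N$ with respect to $\mathcal N$. Voxel averaging is an orthogonal projection in $L^2(\mathcal D)$. By the generating function of the Hermite polynomials, the degree-$j$ component of $\mathcal L_\Lambda$ thus has squared norm at most $N^j\|T_j(\Lambda)\|^2/j!$. Hence
$$\|\mathcal L_\Lambda\|_{L^2(\mathcal N)}^2\le\sum_{j\ge0}\frac{N^j\|T_j(\Lambda)\|^2}{j!}=\iint e^{N\langle\Theta,\Theta'\rangle}\,d\Lambda\,d\Lambda.\tag{9}$$
The same bound holds for $n$-tuples of images.

### 6.4 The lower bound in Theorem 1

Use (6) with $f=f_\iota$, and take $\phi(u,v)=(u,v-U(u))$. Let $Q=Q_\iota$ be the law of $\beta_1\circ\phi=\kappa\theta(v-f_\iota-U(u))$.

Since $\rho''>s/(2s+c)$ and $\kappa\le H^s$, there is a $\delta_0>0$ with $N\kappa^2H^c\le N^{-2\delta_0}$.

Call a *profile* any function $\alpha$ of $v$ that is bounded by $C\kappa$ and supported in a subinterval of $[0.3,0.7]$ of length $5H$. Call $\Lambda$ *thin* if it is the image of $\Lambda^\circ\otimes\mathrm{law}(G)$ under $(\alpha,G)\mapsto\alpha(v-G(u))$, for a finite signed measure $\Lambda^\circ$ on profiles. Write $|\Lambda|$ for the total variation norm of $\Lambda^\circ$. The measure $Q$ is thin.

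The inner product of two sheared profiles is at most $C\kappa^2H$ times the measure of a set as in Lemma 4(a), with $\lambda=5H$. Every thin $\Lambda$ therefore satisfies
$$N^j\|T_j(\Lambda)\|^2/j!\le|\Lambda|^2N^{-\delta_0j},\qquad j\ge1.\tag{10}$$

By (7), $T_j(Q)=\sum_{\boldsymbol\lambda}T_{\boldsymbol\lambda}$, where $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_j)$ and
$$T_{\boldsymbol\lambda}=\kappa^jE\bigotimes_{i=1}^j\vartheta\{(v-f_\iota-U(u))/\lambda_i\}.$$
For $j\ge2$, define $h_j$ by $h_j^{s-1/j}=H^s$. Call $\boldsymbol\lambda$ *coarse* if $\prod_i\lambda_i\ge h_j^j$. There are $O(\log^jN)$ coarse tuples, and they form a set invariant under permutations.

Cover the range of $f_\iota+c_0\zeta$ by disjoint intervals $I$ of length $H$. Let $I^+$ be the concentric interval of length $5H$. The next lemma shows that smooth functions can reproduce all the coarse terms.

**Lemma 5.** *For every fixed $K$ there is a thin $\Lambda$ with $\Lambda^\circ=\sum_I\Lambda_I^\circ$ such that:*

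*(a) each $\Lambda_I^\circ$ has total variation at most $C\log^KN$, and it is carried by profiles supported in $I^+$ with $\|\alpha\|_{C^s}\le\varepsilon$;*

*(b) $T_0(\Lambda)=0$, $T_1(\Lambda)=0$, and $T_j(\Lambda)=\sum_{\boldsymbol\lambda\ \mathrm{coarse}}T_{\boldsymbol\lambda}$ for $2\le j\le K$.*

*Proof.* Let $\pi$ be the density of $f_\iota+c_0\zeta$. Fix $I$, an order $2\le j\le K$ and a coarse $\boldsymbol\lambda$. Consider the one-dimensional tensor
$$T=\kappa^j\int_I\pi(z)\bigotimes_{i=1}^j\vartheta\{(\cdot-z)/\lambda_i\}\,dz .$$
Without loss of generality, $\lambda_1$ is the smallest scale.

For $i\ge2$ use the real Fourier inversion formula, which writes $\vartheta(y)$ as an integral of functions $\cos(\xi y+\text{phase})$ with rapidly decreasing weights. Separate $v$ and $z$ by the angle-difference formula. Multiply by a smooth cutoff in $v$ at scale $H$, supported in $I^+$ and equal to one within distance $H$ of $I$. For $z\in I$ this yields
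$$\vartheta\{(v-z)/\lambda_i\}=\int\alpha_i(v)\psi_i(z)\,d\sigma_i(\alpha_i,\psi_i).$$
Here $\alpha_i$ is supported in $I^+$, $\|\alpha_i\|_{C^s}\le1$, $|\psi_i|\le1$, and $\sigma_i$ has mass at most $C\lambda_i^{-s}$.

Now absorb the integral over $z$ into the first factor:
$$\alpha_1(v)=\int_I\pi(z)\prod_{i\ge2}\psi_i(z)\,\vartheta\{(v-z)/\lambda_1\}\,dz .$$
This function is supported in $I^+$ and satisfies $\|\alpha_1\|_{C^s}\le C\lambda_1^{1-s}$.

Rescale all $j$ factors to have norm at most $\varepsilon$. Then $T=\int\alpha_1\otimes\dots\otimes\alpha_j\,d\sigma$. With $\bar\lambda=(\prod_i\lambda_i)^{1/j}\ge h_j$, the mass of $\sigma$ is at most
$$C(\kappa/\varepsilon)^j\lambda_1\bar\lambda^{-js}\le CH^{js}\bar\lambda^{1-js}\le CH^{js}h_j^{1-js}=C .$$

Next we polarize. By Vandermonde's formula, there is a signed measure $\varpi$ on $K+1$ points of $[-1/K,1/K]$ with $\int y^r\,d\varpi=1\{r=1\}$ for $0\le r\le K$. Push $\sigma\otimes\varpi^{\otimes j}/j!$ forward under the map $(\alpha,y)\mapsto\sum_iy_i\alpha_i$.

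The resulting measure has bounded total variation. Its $j$-th moment tensor is the symmetrization of $T$, and its other moment tensors of orders $0,\dots,K$ vanish. It is carried by functions supported in $I^+$ with $C^s$ norm at most $\varepsilon$. Such functions are bounded by $C\varepsilon H^s=C\kappa$, so they are profiles.

Sum these measures over $j$ and the coarse $\boldsymbol\lambda$ to obtain $\Lambda_I^\circ$. Shearing is linear in the profile, and $G$ is independent of $\zeta$. Summing over $I$ therefore gives (b). ∎

Let $\delta_{\{0\}}$ be the point mass at the zero function, and put $D=Q-\delta_{\{0\}}-\Lambda$.

**Lemma 6.** *For $K$ and $R$ large enough, $\|\mathcal L_D\|_{L^2(\mathcal N)}^2=o(1/n)$.*

*Proof.* We bound the terms of (9). The term $j=0$ vanishes. The term $j=1$ is $o(1/n)$ by (8) with $\ell=1$, once $R$ is large.

Since $|\Lambda|\le CH^{-1}\log^KN$, inequality (10) bounds the sum over $j>K$ by $CH^{-2}(\log N)^{2K}N^{-\delta_0K}$. Fix $K$ so that this is $o(1/n)$.

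For $2\le j\le K$, the tensor $T_j(D)$ is the sum of the $T_{\boldsymbol\lambda}$ that are not coarse. Apply Lemma 4(b) with $\Upsilon$ equal to the autocorrelation of $\vartheta$. By Hölder's inequality,
$$\|T_{\boldsymbol\lambda}\|^2=\kappa^{2j}E\prod_i\lambda_iO_{\lambda_i}\le C\kappa^{2j}\Big(\prod_i\lambda_i\Big)^{c+1/j-\delta}.$$
Sum the norms over the tuples with $\prod_i\lambda_i<h_j^j$, using $\sum_{\boldsymbol\lambda}(\prod_i\lambda_i)^{\delta/2}\le C$. Since $\kappa\le h_j^{s-1/j}$, we obtain
$$nN^j\|T_j(D)\|^2\le CnN^j\kappa^{2j}h_j^{jc+1-2j\delta}\le CN^{a+j}h_j^{j(2s+c)-1-2j\delta}.$$
Now $h_j=N^{-\rho''/(s-1/j)}$, and $\rho''/(s-1/j)>\gamma_j$ because $\rho''>\rho_j$. By the definition of $\gamma_j$, the right side tends to zero for small $\delta$. ∎

It remains to turn the signed measure $\Lambda$ into probability laws for the individual field. We do so while keeping exactly one true edge in every subject.

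**The individual fields.** Let $\nu^\circ$ be the sum of the variation measures of all the $\Lambda_I^\circ$, for both values of $\iota$, and of their reflections under $\alpha\mapsto-\alpha$. Let $\nu$ be the corresponding thin measure, and put $B=\log^2N$.

For $0\le r\le B$, the measure $B\nu-r\Lambda$ is nonnegative. Let $\Pi_r$ be the law of the sum of the points of a Poisson process with this intensity. Define the probability measure
$$\bar\Pi=\int_0^Be^{-r}\Pi_r\,dr+e^{-B}\Pi_B .$$
Under hypothesis $\iota$, draw $\eta$ from $\bar\Pi$, independently of $\phi$. Under the null hypothesis, take $\beta=0$ and draw $\eta$ from $\Pi_0$. The law $\Pi_0$ does not depend on $\iota$.

We check (C5). Each $\Pi_r$ is centred, because $\nu$ is symmetric and $T_1(\Lambda)=0$. Each Poisson point has $C^s$ norm at most $C\varepsilon$ and gradient at most $C\varepsilon H^{s-1}$.

Cover $\mathcal D$ by cubes $J$ of side $H$. Let $X_J$ count the points whose support meets the concentric cube of side $3H$. For a given $G$, only $O(1)$ intervals $I$ can contribute to $X_J$. Thus $X_J$ is Poisson with mean at most $C\log^{K+2}N$.

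To bound the Hölder seminorm of $\nabla\eta$, use the Hölder bounds of the summands at distances below $H$ and their gradient bounds at larger distances. This gives $\|\eta\|_{C^s}\le C\varepsilon\max_JX_J$. Moreover,
$$E\exp(\max_JX_J)\le CH^{-d}\exp(C\log^{K+2}N).$$
Jensen's inequality now yields $E\exp(\|\eta\|_{C^s}/M)\le\exp(C\varepsilon\log^{K+2}N)\le2$.

**The comparison.** Because $\Lambda$ has total mass zero, the convolution series for $\Pi_r$ gives $d\Pi_r/dr=-\Lambda*\Pi_r$. Therefore
$$(\delta_{\{0\}}+\Lambda)*\int_0^Be^{-r}\Pi_r\,dr=-\int_0^B\frac d{dr}(e^{-r}\Pi_r)\,dr=\Pi_0-e^{-B}\Pi_B .$$
Consequently,
$$Q*\bar\Pi-\Pi_0=D*\bar\Pi+e^{-B}\Lambda*\Pi_B.\tag{11}$$

One image has law $P=Q*\bar\Pi*\mathcal N$ under hypothesis $\iota$, and law $P_*=\Pi_0*\mathcal N$ under the null. Let $\ell$ and $\ell_*$ be their densities with respect to $\bar P=\bar\Pi*\mathcal N$. Let $(\eta,\epsilon)$ have law $\bar\Pi\otimes\mathcal N$. By (11), $\ell-\ell_*=\Delta+\mathcal E$, where
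$$\Delta=E\{\mathcal L_D(\epsilon)\mid\eta+\epsilon\},\qquad\int|\mathcal E|\,d\bar P\le e^{-B}|\Lambda|=o(1/n).$$
Jensen's inequality and Lemma 6 give $\int\Delta^2\,d\bar P=o(1/n)$.

Similarly, $\ell=E\{\mathcal L_Q(\epsilon)\mid\eta+\epsilon\}$. We use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10). It states that an element $Y$ of the $j$-th Hermite chaos satisfies $\|Y\|_{L^r}\le(r-1)^{j/2}\|Y\|_{L^2}$ for $r\ge2$. Together with (10), this gives
$$\|\ell-1\|_{L^r(\bar P)}\le\sum_{j\ge1}\{(r-1)N^{-\delta_0}\}^{j/2}\le C_rN^{-\delta_0/2}.$$
Taking $r$ large shows that $\bar P(\ell<1/2)=o(1/n)$.

Finally, treat the cases $\ell\ge1/2$ and $\ell<1/2$ separately to obtain
$$(\sqrt\ell-\sqrt{\ell_*})^2\le\min\{|\ell-\ell_*|,\ (\ell-\ell_*)^2/\ell\}\le8\Delta^2+8|\mathcal E|+1\{\ell<1/2\}.$$
The squared Hellinger distance between $P$ and $P_*$ is thus $o(1/n)$. Hence the total variation distance between $P^{\otimes n}$ and $P_*^{\otimes n}$ tends to zero, for both values of $\iota$. This completes the proof of Theorem 1. ∎

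### 6.5 The lower bound in Theorem 2

Use (6) with $\eta_i=0$, and let the null hypothesis be pure noise. At least one of the following three cases holds.

*Case 1: $\rho''>s/d$.* Then $H<1/(2m)$. Take no warps, and let $f$ be the mid-height of the voxel layer nearest to $f_\iota$. Since $\int\theta=0$, every voxel average of $\beta_1$ vanishes.

*Case 2: $\rho''>s(1+a)/(2s+c)$.* Take no warps, and draw the template surface $f=f_\iota+U$ once for the whole sample. By (9), the chi-squared divergence from the null is at most
$$E\exp\big(CnN\kappa^2H\,|\{|f-f'|\le2H\}|\big)-1 .$$
This tends to zero by Lemma 4(a), because $nN\kappa^2H^c$ is polynomially small.

*Case 3: $\rho''>st$.* Decreasing $\tau$ only shrinks the class, so we may assume $t_*<t<\rho''/s$. Then both $H/\tau$ and $n(N\kappa^2\tau^c)^2$ are polynomially small.

Draw $f$ as in Case 2. Give each subject an independent shear $(u,v)\mapsto(u,v-\tilde U(u))$, where
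$$\tilde U(u)=c_1\tau\sum_{i\in\mathbb Z^q}\tilde\zeta_i\,\chi(u/\sqrt\tau-i).$$
The $\tilde\zeta_i$ are independent with density $\chi_1$, and $c_1>0$ is small enough for (C4) to hold. By (9), one plus the chi-squared divergence is at most $E\{E(e^X\mid f,f')^n\}$, where
$$X=N\kappa^2\iint\theta(v-f-\tilde U)\,\theta(v-f'-\tilde U')\,dv\,du .$$
Condition on $f$ and $f'$. Apply (8) with $\ell=\tau$ and $R$ large to get $|EX|\le N^{-2}$.

Split $X=\sum_JX_J$ over horizontal cubes $J$ of side $\sqrt\tau$. Then
$$|X_J|\le CN\kappa^2\tau\,o_J,\qquad o_J=|\{u\in J:|f-f'|\le4\tau\}|\le\tau^{q/2}.$$
The $X_J$ fall into a bounded number of families, each consisting of independent variables. Use Hölder's inequality across the families and Hoeffding's lemma within them. This gives
$$E(e^X\mid f,f')\le\exp\Big\{N^{-2}+C(N\kappa^2\tau^c)^2\,\tau^{-q/2}\sum_Jo_J\Big\}.$$
Raise this bound to the power $n$ and apply Lemma 4(a) with $\lambda=4\tau$. The chi-squared divergence tends to zero, which completes the proof of Theorem 2. ∎
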